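# Ontic State Recovery from Ambiguous Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recording rarely settles which state a system is in. A learned representation can then at best keep what the recording reveals, and a prediction task can at best certify that it does. We determine how many targets this certificate needs and how much it amplifies prediction error. For a population of states with entropy $H$, joint prediction of $O(H/\varepsilon)$ targets controls the average recovery error at every query, up to a residual $\varepsilon$, with amplification $\tilde O(\sqrt H)$. The same targets serve every input and every encoder. The budget is optimal, and the amplification is optimal up to logarithms of $1/\varepsilon$. Predicting only the mean of each target also works, at an additional and unavoidable factor $1/\varepsilon$, provided the targets are chosen for the input. If they are chosen first, mean prediction can require doubly exponentially many targets. The main tool is a forecaster that competes with any finite codebook and is Lipschitz in the maximum norm of its entire past.

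## 1 Introduction

Models of neural populations are often judged by how well they predict held-out units (Pei et al., 2021). The hope is that a representation which predicts these units has also captured the state behind the others.

Zhang et al. (2026) make this hope precise. They identify a state with its responses to a universe of queries, and they bound recovery error by a multiple of prediction error plus a residual. For a family with covering exponent $d$, a residual $\varepsilon$ costs order $\varepsilon^{-2d}$ targets. This order is sharp for their worst-case criterion at their coefficient.

Two obstacles separate that theory from recordings. The budget is exponential in $d$. Also, when the input leaves the state uncertain, even the best encoder has a large recovery error, so the bound cannot tell us what the encoder itself has lost.

> *Which prediction tasks certify that a learned state keeps everything the input reveals about the responses?*

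We draw the state from a population, allow an arbitrary input, and compare the learned state with that input at each query. We seek guarantees of the form

$$\text{recovery error}\ \le\ K\cdot\text{prediction error}+\varepsilon$$

that hold for every encoder. There are three contributions.

1. *Joint prediction.* We prove such a guarantee with no linear or smooth structure, uniformly over inputs. In the low-dimensional case the budget is $O(d/\varepsilon)$.
2. *Mean prediction.* We prove a guarantee for ordinary squared loss, with an explicit maximum-entropy decoder.
3. *Sharpness.* We give matching bounds for the budgets and coefficients, and show that uniformity over inputs requires joint prediction.

| What is predicted | Targets are chosen before | Budget $m$ | Coefficient $K$ |
|---|---|---|---|
| Joint law | input and encoder | $\Theta(H/\varepsilon)$ | $\tilde\Theta(\sqrt H)$ |
| Means | encoder | $\Theta(I/\varepsilon^2)$ | $\Theta(\sqrt I/\varepsilon)$ |
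| Means | input and encoder | $\exp(\exp(\Omega(H)))$ | any polynomial in $H$ |

Here $H$ is the state entropy, $I$ is the mutual information between state and input, and tildes hide powers of $\log(1/\varepsilon)$. The entries refer to the worst population. The first budget is sharp when $\varepsilon$ is not exponentially small in $H$.

## 2 Ontic State and Ambiguous Input

### 2.1 State, Query, and Input

Following Zhang et al. (2026), an *ontic state* is a function on a *query universe* $\mathcal U$. We normalize responses so that the state family satisfies $\mathcal F\subseteq[0,1]^{\mathcal U}$. A nonempty *pool* $\mathcal V\subseteq\mathcal U$ contains the queries available as targets, and recovery is assessed on the whole pool. It may be infinite. It may equal $\mathcal U$, or exclude the input queries.

A *target list* is a tuple $P=(q_1,\dots,q_m)\in\mathcal V^m$, with readings $f(P)=(f(q_t))_{t\le m}$. Repetitions are allowed.

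**Definition 2.1 (Population and Input).** A *population* is a random state $F\in\mathcal F$. An *input* is any random variable $X$ jointly distributed with $F$. The *posterior* $\pi_X$ is the conditional law of $F$ given $X$. An *encoder* $e$ produces the *learned state* $Z=e(X)$.

Exact readings, incomplete readings and spike counts are all inputs. Random variables take values in standard Borel spaces, and all maps, including $f\mapsto f(q)$, are measurable. For a law $\pi$ on states, $\pi(q)$ is the mean of $f(q)$, $\pi(P)$ is the mean of $f(P)$, and $\pi^P$ is the law of $f(P)$. Logarithms are natural, and $A$ denotes a sufficiently large absolute constant.

### 2.2 Prediction and Recovery

**Definition 2.2 (Recovery Error).** For an input and an encoder, put

$$r_q(e)=\inf_a\mathbb E\,|a(Z)-\pi_X(q)|,\qquad \mathcal R(e)=\sup_{q\in\mathcal V}r_q(e).$$

When the input determines the state, $\pi_X(q)=F(q)$. The criterion takes the worst query but averages over states, so it is weaker than the worst-case criterion of Zhang et al. Moving the supremum inside the expectation already forces an exponential budget (Remark D.1).

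**Definition 2.3 (Prediction Errors).** Let $W$ be the Wasserstein-1 distance for the maximum norm. The *joint prediction error* is

$$\mathcal J_P(e)=\inf_b\mathbb E\,W\bigl(b(Z),\pi_X^P\bigr),$$

where the *predictor* $b$ returns a law on $[0,1]^m$. The *excess risk* at $q$ and the *mean prediction error* are

$$\Delta_q(e)=\mathbb E\bigl(\mathbb E[F(q)\mid Z]-\pi_X(q)\bigr)^2,\qquad \mathcal M_P(e)=\Bigl(\frac1m\sum_{t=1}^m\Delta_{q_t}(e)\Bigr)^{1/2}.$$

All these errors vanish when $Z=X$, however noisy the input is.

If $X$ determines $F$, then $\mathcal J_P$ is the least expected maximum error over the targets. This is the training loss used in the experiments of Zhang et al.

The quantity $\Delta_q$ is the increase in optimal squared error when $Z$ replaces $X$. It is unchanged if the target carries finite-variance noise that is centered given $(F,X)$. By Jensen's inequality, $r_q\le\sqrt{\Delta_q}$.

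### 2.3 State Entropy and Low-Dimensional Geometry

**Definition 2.4 (State Entropy).** $H_F(\varepsilon)$ is the least value of $\log n$ for which there are profiles $w^1,\dots,w^n\in[0,1]^{\mathcal V}$ and a random index $\iota$, jointly distributed with $F$, such that

$$\sup_{q\in\mathcal V}\mathbb E\,|F(q)-w^\iota(q)|\le\varepsilon.$$

The index may be any summary of the state, and it need not be computable from few queries. The entropy is at most $\log\mathcal N_{\mathcal F}(\varepsilon)$, where $\mathcal N_{\mathcal F}$ is the covering number in the supremum metric.

**Assumption 2.5 (Low-Dimensional Covering).** There are $C\ge1$ and $d>0$ with $\mathcal N_{\mathcal F}(r)\le Cr^{-d}$ for $0<r\le1$. Write $h=1+d+\log C$.

This is the covering condition of Zhang et al. Since we assess recovery on the pool, their observability condition is not needed.

## 3 Main Results

### 3.1 General Case

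If some short summary describes the state, then a short list of actual responses tests every encoder.

**Theorem 3.1 (Joint Prediction-Recovery Bound).** *Fix a population, $0<\varepsilon\le1/2$, and a finite $H\ge\max\{1,H_F(\varepsilon)\}$. There is a list $P$ of $\lceil H/\varepsilon\rceil$ targets such that every input and every encoder satisfy*

$$\boxed{\mathcal R(e)}\le A\sqrt H\,\log^{3/2}(1/\varepsilon)\;\mathcal J_P(e)+A\varepsilon.\tag{1}$$

*For every list $V$ of $s$ queries in the pool, the same bound holds for $\mathcal J_V(e)$, with residual $As\varepsilon$.*

*Conversely, if some list of $m$ targets gives $\mathcal R\le K\mathcal J_P+\varepsilon$ for all inputs and encoders, with $K>0$, then*

$$H_F(2\varepsilon)\le m\log\lceil K/\varepsilon\rceil.$$

The converse applies to each population separately. In particular, a finite target list with a finite coefficient exists for every positive residual exactly when the state entropy is finite at every resolution.

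The difficulty in (1) is the coefficient. An encoder can disturb all targets at once, in a coordinated way, and still have small prediction error. We control these disturbances through a deterministic statement.

**Theorem 3.2 (Stable Forecasting).** *Let $\mathcal C\subset[0,1]^m$ be finite and nonempty, and let $H\ge\max\{1,\log|\mathcal C|\}$. There are maps $\psi_t:\mathbb R^{t-1}\to[0,1]$, each Lipschitz in the maximum norm with constant $160\sqrt H\log^{3/2}(3+m/H)$, such that every $x\in[0,1]^m$ satisfies*

$$\sum_{t=1}^m|x_t-\psi_t(x_{<t})|\le A\Bigl(H+\min_{w\in\mathcal C}\|x-w\|_1\Bigr).$$

Many models predict only the mean of each target. Posterior means range over the convex hull of $\mathcal F$, whose linear dimension can be exponential in the state entropy. Even so, few targets suffice once the input is fixed.

**Theorem 3.3 (Mean Prediction-Recovery Bound).** *Fix a population and an input with mutual information $I=I(F;X)<\infty$. For every integer $m\ge1$, there is a list $P$ of $m$ targets such that every encoder satisfies*

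$$\mathcal M_P(e)\le\boxed{\sup_{q\in\mathcal V}\sqrt{\Delta_q(e)}}\le\frac{\sqrt m}{2}\,\mathcal M_P(e)+\sqrt{\frac Im}.\tag{2}$$

### 3.2 Low-Dimensional Case

Under the covering condition, both budgets are linear in the dimension.

**Theorem 3.4 (Low-Dimensional Bounds).** *Fix a population satisfying Assumption 2.5 and an integer $m\ge2h$.*

*(a) There is a list $P$ of $m$ targets such that every input and every encoder satisfy*

$$\boxed{\mathcal R(e)}\le A\sqrt h\,\log^2(m/h)\;\mathcal J_P(e)+\frac{Ah}{m}.$$

*(b) For each input, there is a list of $m$ targets for which (2) holds with $I$ replaced by $Ah\log(m/h)$.*

### 3.3 Sharpness

The budget and coefficient for joint prediction are necessary even when the input is the state itself.

**Theorem 3.5 (Sharp Joint Transfer).** *Take $X=F$.*

*(a) Let $d\ge4$, and let $m$ be an integer with $d\le m\le2^{d/2}$. There is a population on at most $2^d$ states, satisfying Assumption 2.5 with $C=1$, for which every list of $m$ targets admits an encoder with*

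$$\mathcal J_P(e)=0,\qquad\mathcal R(e)\ge\frac d{24m}.$$

*(b) Let $x$ be uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$, where $n\ge2$. Put $F(v)=\frac12(1+\tanh\langle x,v\rangle)$ for unit vectors $v$. Then $H_F(\varepsilon)\le n\log(9/\varepsilon)$ for $0<\varepsilon\le1/2$, and Assumption 2.5 holds with $h=O(n\log n)$. Every list of $m\ge n$ targets admits an encoder with*

$$\mathcal J_P(e)\le\sqrt{\frac{2\log(8m/n)}n},\qquad\mathcal R(e)\ge\frac1{25}.$$

At a fixed small residual, Theorem 3.1 therefore has the exact orders: $H$ targets and coefficient $\sqrt H$. Lowering the coefficient to $H^{1/2-\gamma}$, with $0<\gamma\le1/2$, can require $\exp(\Omega(H^{2\gamma}))$ targets.

**Theorem 3.6 (Sharp Mean Transfer).** *Let $k\ge1$ be an integer, let $B$ be a power of two, and put $\varepsilon=1/(8\sqrt B)$. There are a population and an input with $I(F;X)\le2k$ such that any list of $m$ targets giving $\mathcal R\le K\mathcal M_P+\varepsilon$ for every encoder has*

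$$m\ge\frac{k}{64\varepsilon^2},\qquad K\ge\frac{\sqrt k}{16\varepsilon}.$$

*This population satisfies Assumption 2.5 with $C=1$ and $d=k\log_2(2B)$.*

Taking $m=\lceil 2k/\varepsilon^2\rceil$ in (2) matches both bounds up to constants.

The targets in Theorem 3.3 depend on the joint law of state and input. Without this dependence, neither means nor joint laws of small groups are enough.

**Theorem 3.7 (Necessity of Joint Prediction).** *For every integer $d\ge2$, there is a population on $2^d$ states, satisfying Assumption 2.5 with $C=1$, with the following property. For every list $P$ of $m$ targets and every integer $k\ge1$, there are an input consisting of one exact reading and an encoder such that*

$$\mathcal R(e)\ge\frac14,\qquad \max\Bigl\{\mathcal M_P(e),\ \max_{S\subseteq P,\,|S|\le k}\mathcal J_S(e)\Bigr\}\le\sqrt{\frac{2^k+k\log m}{2^{d-1}}}.$$

A guarantee with residual $1/8$ based on these losses thus needs $K^2(2^k+k\log m)\ge2^{d-7}$. If $k\le d/2$ and $K$ is polynomial in $d$, the budget is doubly exponential. On the same population, Theorem 3.4 succeeds with one group of $O(d)$ targets.

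### 3.4 From Trained Models to Targets

Targets can also be found by repeatedly training an encoder and adding a query that it recovers poorly. The following bounds hold for any training method.

**Corollary 3.8 (Accumulating Targets).** *Fix an input. Let $q_1,\dots,q_m\in\mathcal V$ and encoders $e_1,\dots,e_m$ be arbitrary. Then*

$$\sum_t\Delta_{q_t}(e_t)\le2I(F;X)+\frac12\sum_t\sum_{s<t}\Delta_{q_s}(e_t).$$

*Under Assumption 2.5 with $m\ge2h$, and with $\mathcal J$ equal to zero on the empty list,*

$$\sum_tr_{q_t}(e_t)\le Ah+A\sqrt h\log^2(m/h)\sum_t\mathcal J_{(q_1,\dots,q_{t-1})}(e_t).$$

Suppose each $e_t$ fits the earlier targets with zero joint error, and each new query satisfies $r_{q_t}(e_t)\ge\mathcal R(e_t)/2$. Then the recovery error, averaged over rounds, is at most $2Ah/m$. The procedure needs these errors but no cover of the state family.

## 4 Related Work

**Prediction and state learning.** The response-profile formulation, the uniformity over encoders, and the question of selection order come from Zhang et al. (2026). Task diversity is a related transfer condition (Tripuraneni et al., 2020). Xu and Tewari (2021) show that it can require exponentially many tasks for nonlinear heads. Their hard distribution is chosen after the tasks, while our population is fixed first.

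**Sampling and coordinate selection.** Krieg et al. (2024) show that every $n$-dimensional linear space of bounded functions has a sampling projection with $2n$ points and norm $O(\sqrt n)$. At fixed accuracy, Theorem 3.1 attains these orders for arbitrary populations, with entropy in place of dimension and an average over states. White and Zhang (2026) show that preserving all maximum-norm distances among $N$ points with distortion $O(c)$ takes $N^{1+\Theta(1/c)}$ coordinates. That budget remains at least of order $N$, while ours is of order $\log N$.

**Entropy and few observations.** Entropy arguments show that conditioning on a few coordinates nearly removes the dependence among the rest (Montanari, 2008; Raghavendra and Tan, 2012). Closest to our budget, Hu et al. (2026, Theorem F.1) obtain a representation serving a whole task class by selecting tasks of large joint entropy. The idea that few exact readings can stand in for the others is therefore not new. Our results concern readings supplied by an arbitrary imperfect predictor, the optimal amplification of its errors, and ambiguous inputs.

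**Online learning and privacy.** The process behind Theorem 3.2 combines weighted majority (Littlestone and Warmuth, 1994) with the principle that only updates consume stability. This principle comes from the sparse vector technique, the median mechanism and private multiplicative weights (Dwork et al., 2009; Roth and Roughgarden, 2010; Hardt and Rothblum, 2010). Private experts algorithms protect against a change in one round (Asi et al., 2023; Li and Ye, 2026). Here every round may change. The proof of Theorem 3.3 applies standard tools: regularized maximum entropy (Dudík et al., 2007) and a relative-entropy loss bound in the style of Kivinen and Warmuth (1997).

## 5 Conclusion

For a population of states, entropy governs how many targets are needed to test a representation. Joint prediction gives a stable test that is valid for every input. Mean prediction gives a weaker test, whose targets must be chosen for the input.

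We have not optimized constants, and our decoders need not be efficient. The logarithms in (1) remain undetermined, as does the exact budget for coefficients well below $\sqrt H$.

# Appendix

## A Stable Forecasting

We first work at one resolution and then combine all resolutions. We use Pinsker's inequality in the form $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

**Lemma A.1 (One Resolution).** *Let $\mathcal C$ and $H$ be as in Theorem 3.2. Let $\rho>0$ and $\Lambda=\log(3+m/H)$. There are sets $B_t\subseteq[0,1]^t$, for $1\le t\le m$, with two properties.*

*(i) For all $x\in[0,1]^m$ and $w\in\mathcal C$,*

$$\#\{t:x_{\le t}\in B_t\}\le168H+48D,\qquad D=\#\{t:|x_t-w_t|>\rho\}.$$

*(ii) If $x,x'\in[0,1]^t\setminus B_t$ and $\|x_{<t}-x'_{<t}\|_\infty\le\rho/(20\sqrt H\Lambda^{3/2})$, then $|x_t-x'_t|\le4\rho$.*

**Proof.** *Define a random process.* Put $\ell=\lceil9H\rceil\le10H$ and

$$g(u)=\exp\bigl(-\Lambda\min\{1,\max\{0,2-u/\rho\}\}\bigr).$$

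Thus $g(u)=\exp(-\Lambda)$ for $u\le\rho$, $g(u)=1$ for $u\ge2\rho$, and $\log g$ is $(\Lambda/\rho)$-Lipschitz.

The process reads $x\in[0,1]^m$. It maintains a weight on each codeword, initially $1$, and a rate, initially $1/4$. Write $c_t$ for the rate at the start of round $t$. In that round:

1. Let $\theta_t$ be the smallest weighted median of the values $w_t$, for $w\in\mathcal C$.
2. Draw $s_t\in\{-1,0,1\}$, giving $\pm1$ conditional probability $c_t\,g(\pm(x_t-\theta_t))$.
3. If $s_t\ne0$, make an *update*: halve the weight of every $w$ with $s_t(w_t-\theta_t)\le0$.

After every $\ell$ updates a *phase* ends. All weights then return to $1$, and the rate is halved. Both $\theta_t$ and $c_t$ are functions of $s_{<t}$ alone.

*Count weighted updates.* Let $n$ be the number of completed phases. Fix $w\in\mathcal C$ and define

$$S=\sum_t\frac{\mathbf 1[s_t\ne0]}{c_t},\qquad S_w=\sum_t\frac{\mathbf 1[w\text{ is halved in round }t]}{c_t}.$$

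Each update multiplies the total weight by at most $3/4$. If $w$ is halved $M$ times in a completed phase, then $2^{-M}\le\exp(H)(3/4)^\ell$. Since $H\le\ell/9$, this gives $M\ge\ell/4$.

The inverse rates of successive phases are $4,8,16,\dots$. Hence

$$4\ell(2^n-1)\le S\le4\ell(2^{n+1}-1),\qquad S_w\ge\ell(2^n-1).\tag{3}$$

In particular, $S\le8S_w+4\ell$. Conditioning on the past also gives

$$\mathbb ES=\sum_t\mathbb E\bigl[g(x_t-\theta_t)+g(\theta_t-x_t)\bigr].\tag{4}$$

*Prove (i).* Suppose $|x_t-w_t|\le\rho$. Any sign $s$ that halves $w$ then satisfies $s(x_t-\theta_t)\le\rho$. Such a round contributes at most $2\exp(-\Lambda)\le2H/m$ to $\mathbb ES_w$. Every other round contributes at most $2$. Therefore $\mathbb ES_w\le2H+2D$, and (4) gives

$$\sum_t\mathbb P_x(|x_t-\theta_t|\ge2\rho)\le\mathbb ES\le56H+16D.$$

The $t$-th probability depends only on $x_{\le t}$. Let $B_t$ be the set where it exceeds $1/3$. Property (i) follows.

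*Bound the number of updates.* For every $x$, equation (4) gives $\mathbb ES\le2m$. By (3), $\mathbb E2^{n+1}\le2+m/\ell$. The number $U$ of updates is at most $\ell(n+1)$, so Jensen's inequality yields

$$\mathbb EU\le\ell\log_2(2+m/\ell)\le15H\Lambda.\tag{5}$$

This holds even when $x$ is far from every codeword.

*Prove (ii).* Extend $x$ and $x'$ arbitrarily to length $m$, and put $\tau=1/(20\sqrt{H\Lambda})\le1/20$. Fix a round before $t$ and a common history. Let $p$ and $p'$ be the two conditional laws of the next sign.

For $s=\pm1$ we have $|\log(p_s/p'_s)|\le\tau$, and so

$$|p_s-p'_s|\le(\exp(\tau)-1)\min\{p_s,p'_s\}.$$

Write $u=p_1+p_{-1}\le1/2$. Since $p'_0\ge1/2$,

$$\mathrm{KL}(p\|p')\le\sum_s\frac{(p_s-p'_s)^2}{p'_s}\le(\exp(\tau)-1)^2(u+2u^2)\le3\tau^2u.$$

By the chain rule and (5), the two laws of $s_{<t}$ have divergence at most $3\tau^2\mathbb E_xU\le45/400<1/8$. Their total variation distance is therefore at most $1/4$.

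Since neither vector lies in $B_t$,

$$\mathbb P_x(|x_t-\theta_t|\ge2\rho)\le\tfrac13,\qquad\mathbb P_x(|x'_t-\theta_t|\ge2\rho)\le\tfrac13+\tfrac14.$$

These probabilities sum to less than $1$. Some value of $\theta_t$ is thus within $2\rho$ of both $x_t$ and $x'_t$. ∎

**Proposition A.2 (All Resolutions).** *For each integer $j\ge0$, let $\mathcal C_j\subset[0,1]^m$ be finite and nonempty, and let $H_j\ge\max\{1,\log|\mathcal C_j|\}$. Suppose a finite $K$ satisfies $K\ge160\sqrt{H_j}\log^{3/2}(3+m/H_j)$ for all $j$. Then there are maps $\psi_t:\mathbb R^{t-1}\to[0,1]$, $K$-Lipschitz in the maximum norm, such that every $x\in[0,1]^m$ satisfies*

$$\sum_t|x_t-\psi_t(x_{<t})|\le1344\sum_{j\ge0}2^{-j}\bigl(H_j+D_j(x)\bigr),$$

*where $D_j(x)=\min_{w\in\mathcal C_j}\#\{t:|x_t-w_t|>2^{-j}\}$.*

**Proof.** *Compare two vectors.* Apply Lemma A.1 to $\mathcal C_j$ with $\rho=2^{-j}$, obtaining sets $B_{t,j}$. For $x\in[0,1]^t$, let $\eta_t(x)$ be the largest $2^{-j}$ with $x\in B_{t,j}$, or $0$ if there is none. For $x,x'\in[0,1]^t$, put

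$$a=\max\bigl\{\tfrac K8\|x_{<t}-x'_{<t}\|_\infty,\ \eta_t(x),\ \eta_t(x')\bigr\}.$$

Whenever $2^{-j}>a$, property (ii) gives $|x_t-x'_t|\le4\cdot2^{-j}$. If $a<1$, the infimum of these scales is at most $2a$, so $|x_t-x'_t|\le8a$. If $a\ge1$, the same inequality is trivial. Thus

$$|x_t-x'_t|\le K\|x_{<t}-x'_{<t}\|_\infty+8\eta_t(x)+8\eta_t(x').\tag{6}$$

*Extend.* Following McShane (1934), define

$$\psi_t(y)=\inf_{x'\in[0,1]^t}\bigl\{x'_t+8\eta_t(x')+K\|y-x'_{<t}\|_\infty\bigr\}.$$

This map is $K$-Lipschitz. Taking $x'=x$ gives $\psi_t(x_{<t})\le x_t+8\eta_t(x)$, while (6) gives $\psi_t(x_{<t})\ge x_t-8\eta_t(x)$. Clipping to $[0,1]$ preserves these properties.

*Sum the errors.* By property (i),

$$\sum_t\eta_t(x_{\le t})\le\sum_j2^{-j}\bigl(168H_j+48D_j(x)\bigr).$$

Multiplying by $8$ proves the claim. ∎

**Proof of Theorem 3.2.** Take $\mathcal C_j=\mathcal C$ and $H_j=H$. For $u\ge0$ we have $\sum_j2^{-j}\mathbf 1[u>2^{-j}]\le2u$. Proposition A.2 therefore gives the bound $2688(H+\|x-w\|_1)$ for every $w\in\mathcal C$. ∎

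## B Joint Prediction and Recovery

**Lemma B.1 (Transfer through a Readout).** *Let $P$ and $V$ be lists. Let $\Psi:\mathbb R^{|P|}\to[0,1]^{|V|}$ be $K$-Lipschitz for the maximum norms. Every input and encoder satisfy*

$$\mathcal J_V(e)\le K\mathcal J_P(e)+\mathbb E\|\Psi(F(P))-F(V)\|_\infty.$$

*Moreover, $r_q(e)\le\mathcal J_{(q)}(e)$.*

**Proof.** Given a predictor $b$ for $P$, predict $V$ by the image law $\Psi_\#b(Z)$. Applying $\Psi$ to a coupling gives

$$W(\Psi_\#b(Z),\Psi_\#\pi_X^P)\le K\,W(b(Z),\pi_X^P).$$

Given $X$, the pair $(\Psi(F(P)),F(V))$ couples $\Psi_\#\pi_X^P$ with $\pi_X^V$. Use the triangle inequality, take expectations, and minimize over $b$.

The last claim holds because the means of two laws differ by at most their Wasserstein distance. ∎

**Lemma B.2 (Target Selection).** *Suppose every list $(q_1,\dots,q_m)$ admits $K$-Lipschitz maps $\psi_t$ into $[0,1]$ with*

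$$\sum_t\mathbb E\bigl|F(q_t)-\psi_t(F(q_1),\dots,F(q_{t-1}))\bigr|\le T.\tag{7}$$

*Then there is a list $P$ of length $m$ such that, for all inputs, encoders and lists $V$,*

$$\mathcal J_V(e)\le K\mathcal J_P(e)+|V|\,T/m,\qquad\mathcal R(e)\le K\mathcal J_P(e)+T/m.$$

**Proof.** Say that a list $P$ *resolves* $q$ if some $K$-Lipschitz map $\psi_q$ into $[0,1]$ has $\mathbb E|F(q)-\psi_q(F(P))|\le T/m$.

Start with the empty list and append an unresolved query while one exists. After $m$ additions, every term of (7) would exceed $T/m$. The procedure therefore stops earlier, with every query resolved. Pad the list to length $m$.

This construction does not involve the input or the encoder. Apply Lemma B.1 with $\Psi=(\psi_q)_{q\in V}$. ∎

**Proof of Theorem 3.1.** *Upper bound.* Put $m=\lceil H/\varepsilon\rceil$. For any list of length $m$, restrict the profiles of Definition 2.4 to that list and apply Theorem 3.2. The expected $\ell_1$ distance to the codebook is at most $m\varepsilon$. Hence (7) holds with $T=2688(H+m\varepsilon)\le5376m\varepsilon$. Also,

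$$\log(3+m/H)\le\log(3+2/\varepsilon)\le3\log(1/\varepsilon).$$

Lemma B.2 gives both upper bounds.

*Converse.* Take $X=F$, and divide $[0,1]$ into $\lceil K/\varepsilon\rceil$ equal intervals. Let $Z$ record the interval containing each target reading. Predicting midpoints gives $\mathcal J_P(e)\le\varepsilon/(2K)$, so $\mathcal R(e)<2\varepsilon$.

For each $q$, choose a map $a_q$ into $[0,1]$ with $\mathbb E|a_q(Z)-F(q)|\le2\varepsilon$. The profiles $w^z(q)=a_q(z)$ are admissible in Definition 2.4 at resolution $2\varepsilon$. There are at most $\lceil K/\varepsilon\rceil^m$ of them. ∎

**Proof of Theorem 3.4(a).** Put $j_0=\lceil\log_2(m/h)\rceil$. For a given list $P$, let $\mathcal C_j$ be the restriction of a smallest cover of $\mathcal F$ at radius $2^{-\min\{j,j_0\}}$. We may take $H_j=h(1+\min\{j,j_0\})$.

For every state, $D_j(f(P))=0$ when $j\le j_0$, and $D_j(f(P))\le m$ otherwise. Thus

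$$\sum_j2^{-j}\bigl(H_j+D_j(f(P))\bigr)\le4h+m2^{-j_0}\le5h.$$

Proposition A.2 gives (7) with $T=6720h$ and

$$K=160\sqrt{h(1+j_0)}\,\log^{3/2}(3+m/h)\le A\sqrt h\log^2(m/h).$$

Apply Lemma B.2. ∎

## C Mean Prediction and Recovery

Fix a reference law $\nu$ on $\mathcal F$. For a list $P$ and $y\in\mathbb R^{|P|}$, define

$$\Phi_y(\pi)=\mathrm{KL}(\pi\|\nu)+2\|\pi(P)-y\|_2^2.$$

**Lemma C.1 (Maximum-Entropy Decoder).** *The functional $\Phi_y$ has a unique minimizer $\hat\pi_y$, and*

$$\mathrm{TV}(\hat\pi_y,\hat\pi_{y'})\le\tfrac12\|y-y'\|_2.\tag{8}$$

*Let $\hat\pi_{y_{<t}}$ denote the minimizer for the first $t-1$ targets. Then every law $\pi$ satisfies*

$$\sum_t\bigl(\hat\pi_{y_{<t}}(q_t)-y_t\bigr)^2\le\Phi_y(\pi).\tag{9}$$

**Proof.** *Construct the minimizer.* The function

$$\theta\mapsto\log\int\exp\langle\theta,f(P)\rangle\,d\nu-\langle\theta,y\rangle+\|\theta\|_2^2/8$$

is smooth and strongly convex. At its minimizer, let $d\hat\pi_y\propto\exp\langle\theta,f(P)\rangle\,d\nu$. Stationarity gives $\theta=4(y-\hat\pi_y(P))$.

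For any $\pi$, write $\delta=\pi(P)-\hat\pi_y(P)$. Then

$$\mathrm{KL}(\pi\|\nu)-\mathrm{KL}(\hat\pi_y\|\nu)=\mathrm{KL}(\pi\|\hat\pi_y)+\langle\theta,\delta\rangle.$$

The quadratic terms of $\Phi_y$ differ by $2\|\delta\|_2^2-\langle\theta,\delta\rangle$. Consequently,

$$\Phi_y(\pi)-\Phi_y(\hat\pi_y)=\mathrm{KL}(\pi\|\hat\pi_y)+2\|\delta\|_2^2.\tag{10}$$

This proves existence and uniqueness.

*Prove stability.* Add (10) for $(y,\hat\pi_{y'})$ and for $(y',\hat\pi_y)$. With $\delta=\hat\pi_{y'}(P)-\hat\pi_y(P)$, Pinsker's inequality gives

$$4\langle\delta,y'-y\rangle\ge4\,\mathrm{TV}(\hat\pi_y,\hat\pi_{y'})^2+4\|\delta\|_2^2.$$

Since $\langle\delta,y'-y\rangle-\|\delta\|_2^2\le\|y'-y\|_2^2/4$, this proves (8).

*Sum the errors.* Let $\pi_t$ and $v_t$ be the minimizer and the minimum for the first $t$ targets, so that $v_0=0$. Apply (10) for the first $t-1$ targets at $\pi_t$. Since responses lie in $[0,1]$, Pinsker's inequality gives

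$$v_t-v_{t-1}\ge2\bigl(\pi_t(q_t)-\pi_{t-1}(q_t)\bigr)^2+2\bigl(\pi_t(q_t)-y_t\bigr)^2\ge\bigl(\pi_{t-1}(q_t)-y_t\bigr)^2.$$

Summing over $t$ proves (9). ∎

**Proof of Theorem 3.3.** The lower bound compares an average with a supremum.

For the upper bound, let $\nu$ be the law of $F$, and define

$$\kappa(q\mid P)^2=\mathbb E\bigl(\hat\pi_{\pi_X(P)}(q)-\pi_X(q)\bigr)^2.$$

Apply (9) with $y=\pi_X(P)$ and $\pi=\pi_X$. Every list then satisfies

$$\sum_t\kappa(q_t\mid q_1,\dots,q_{t-1})^2\le\mathbb E\,\mathrm{KL}(\pi_X\|\nu)=I.\tag{11}$$

Start with the empty list and append a query with $\kappa(q\mid P)^2>I/m$ while one exists. By (11), fewer than $m$ queries are appended.

Given an encoder, decode $Z$ to $\hat\pi_y$ with $y=\mathbb E[F(P)\mid Z]$. Conditional expectation minimizes squared error, so (8) and the triangle inequality in $L^2$ give

$$\sqrt{\Delta_q(e)}\le\frac12\Bigl(\sum_{p\in P}\Delta_p(e)\Bigr)^{1/2}+\kappa(q\mid P).\tag{12}$$

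Padding the list to length $m$ can only increase the sum. This proves (2). ∎

**Proof of Theorem 3.4(b).** Let $\nu$ be uniform on a smallest cover at radius $r=\sqrt{h/m}$. For a list $P$ of length $m$, move each state to a center within $r$ of it on $P$. Let $\pi$ be the resulting image of $\pi_X$.

With $y=\pi_X(P)$, we have

$$\Phi_y(\pi)\le\log\mathcal N_{\mathcal F}(r)+2mr^2\le\log C+\tfrac d2\log(m/h)+2h\le Ah\log(m/h).$$

Use this bound in place of $I$ in (11). The rest of the preceding proof is unchanged. ∎

**Proof of Corollary 3.8.** Inequality (12) holds for every list. Apply it to $e_t$ and the first $t-1$ queries, square using $(u+v)^2\le2u^2+2v^2$, and sum using (11). This gives the first claim.

The proof of Theorem 3.4(a) establishes (7) for every list. Apply Lemma B.1 to $e_t$ and $\psi_t$, and sum, to obtain the second claim. ∎

## D Sharpness

A family of at most $2^d$ states with responses in $[0,1/2]$ satisfies Assumption 2.5 with $C=1$. Indeed, one ball suffices when $r\ge1/2$, and $2^d\le r^{-d}$ otherwise. We use this fact for all the finite examples.

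### D.1 Joint Prediction

**Proof of Theorem 3.5(a).** Put $k=\lfloor d/2\rfloor\ge\max\{2,d/3\}$ and $N=\lfloor m/k\rfloor+1$. Then $N\le2m/k\le2^{d/2}$.

Draw $(j,\sigma)$ uniformly from $[N]\times\{\pm1\}^k$, a set with at most $2^d$ elements. For queries $(j',i)\in[N]\times[k]$, define

$$F(j',i)=\tfrac14\bigl(1+\sigma_i\mathbf 1[j=j']\bigr).$$

Since $Nk>m$, the list omits some query $(j',i)$. Let the encoder erase $\sigma_i$ when $j=j'$ and retain everything else.

All target readings are determined by $Z$, so $\mathcal J_P(e)=0$. The erased sign is uniform given $Z$. Hence

$$\mathcal R(e)\ge\frac1{4N}\ge\frac k{8m}\ge\frac d{24m}.\qquad∎$$

**Remark D.1.** For an integer $d\ge2$, use this family with $k=1$ and $N=2^{d-1}$. If $m\le N/2$, erase the sign in every block that contains no target. Then $\mathcal J_P(e)=0$, but every profile-valued decoder $a$ has $\mathbb E\sup_q|a(Z)(q)-F(q)|\ge1/8$.

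**Proof of Theorem 3.5(b).** *Bound the entropy.* Round the coordinates of $x$ independently and without bias to adjacent points of $\varepsilon\mathbb Z$, obtaining $\hat x$. For every unit vector $v$, $\mathbb E\langle x-\hat x,v\rangle^2\le\varepsilon^2/4$. The profiles generated by $\hat x$ are therefore admissible in Definition 2.4.

The cubes of side $\varepsilon$ centered at the possible values of $\hat x$ lie in the ball of radius $2\sqrt n$. That ball has volume at most $9^n$, so $H_F(\varepsilon)\le n\log(9/\varepsilon)$. A Euclidean net of the sphere gives $\mathcal N_{\mathcal F}(r)\le(3\sqrt n/r)^n$.

*Choose a direction.* This is a classical Gaussian argument. Let $v_1,\dots,v_m$ be the targets, let $G\sim N(0,I_n)$, and put $s=\sqrt{2\log(8m/n)}$.

By Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Since $\mathbb P(|\langle G,v_t\rangle|>s)\le\exp(-s^2/2)$,

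$$\mathbb P\bigl(\max_t|\langle G,v_t\rangle|\le s\bigr)\ge\Bigl(1-\frac n{8m}\Bigr)^m\ge\exp(-n/4).$$

The Chernoff bound gives

$$\mathbb P(\|G\|_2^2\le n/4)\le\bigl(\exp(3/4)/4\bigr)^{n/2}<\exp(-n/4).$$

Some unit vector $u$ therefore satisfies $\max_t|\langle u,v_t\rangle|\le2s/\sqrt n$.

*Erase that direction.* Put $\xi=\langle x,u\rangle$ and $Z=x-\xi u$. Then $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$. Predicting the readings $\frac12(1+\tanh\langle Z,v_t\rangle)$ gives

$$\mathcal J_P(e)\le\tfrac12\,\mathbb E|\xi|\cdot\frac{2s}{\sqrt n}\le\frac s{\sqrt n}.$$

Given $Z$, the variable $\xi$ is symmetric. The Paley–Zygmund inequality gives $\mathbb P(|\xi|\ge1/2)\ge3/16$. Thus

$$r_u(e)\ge\tfrac12\mathbb E|\tanh\xi|\ge\tfrac3{32}\tanh\tfrac12\ge\tfrac1{25}.\qquad∎$$

### D.2 Mean Prediction

**Proof of Theorem 3.6.** *Construct the population.* Let $g_1,\dots,g_B\in\{\pm1\}^B$ be the rows of a Hadamard matrix. A state consists of $k$ signed rows $G_1,\dots,G_k$. Its responses are $F(j,i)=\frac14(1+G_{j,i})$ for $(j,i)\in[k]\times[B]$. There are $(2B)^k$ states.

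Let $X=(X_1,\dots,X_k)$ be uniform on $(\{\pm1\}^B)^k$. For each $j$, expand $X_j/\sqrt B=\sum_a\alpha_ag_a$. Orthogonality gives $\|\alpha\|_2^2=1/B$, and hence $\|\alpha\|_1\le1$. Given $X$, draw the rows independently with

$$\mathbb P(G_j=\pm g_a\mid X)=\max\{0,\pm\alpha_a\}+\frac{1-\|\alpha\|_1}{2B}.$$

Then $\pi_X(j,i)=\frac14+2\varepsilon X_{j,i}$.

*Bound the information.* The squares of these $2B$ probabilities sum to at most $3/B$. By Jensen's inequality, their divergence from the uniform law is at most $\log6<2$. Thus $I(F;X)\le2k$.

*Erase one bit.* Some query $(j,i)$ occurs in $P$ at most $m/(kB)$ times. Let the encoder erase $X_{j,i}$. Then $\mathcal R(e)\ge2\varepsilon$ and $\mathcal M_P(e)\le2\varepsilon/\sqrt{kB}$. If $m<kB$, the query is absent and $\mathcal M_P(e)=0$.

The guarantee therefore forces $m\ge kB$ and $K\ge\sqrt{kB}/2$. Substitute $B=1/(64\varepsilon^2)$. ∎

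### D.3 Targets Chosen before the Input

**Proof of Theorem 3.7.** Put $N=2^{d-1}$ and draw $(i,s)$ uniformly from $[N]\times\{\pm1\}$. For queries $\sigma\in\{\pm1\}^N$, define $F(\sigma)=\frac14(1+s\sigma_i)$.

Use the input $X=F(\sigma)$ and a constant encoder. If the input query must lie outside the pool, use a duplicate of $\sigma$. Since $X$ is uniform on $\{0,1/2\}$, we have $r_\sigma(e)=1/4$.

It remains to choose $\sigma$. For any set $E$ of states and either value of $X$,

$$|\mathbb P(E\mid X)-\mathbb P(E)|=\Bigl|\frac1{2N}\sum_{i=1}^N\sigma_i\bigl(\mathbf 1_E(i,1)-\mathbf 1_E(i,-1)\bigr)\Bigr|.$$

For uniformly random $\sigma$, Hoeffding's inequality shows that this exceeds $u$ with probability at most $2\exp(-2Nu^2)$.

Readings are binary, so at most $m^k2^{2^k}$ sets $E$ are determined by $k$ or fewer targets. Take $u^2=(2^k+k\log m)/N$. The union bound is then less than $1$, and some $\sigma$ works for all these sets.

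For that $\sigma$, the posterior and prior laws of every group of at most $k$ targets are within $u$ in total variation. Predicting from the prior gives $\mathcal J_S(e)\le u$ for each such group, and also $\mathcal M_P(e)\le u$. ∎
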